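# Robust TDOA-Based Localization under Bounded NLOS Errors: A Geometry-Free Guarantee and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how accurately an efficient algorithm can localize a source from time-difference-of-arrival (TDOA) measurements whose non-line-of-sight (NLOS) errors are arbitrary within known bounds. The benchmark is $\omega_C$, the largest distance from the source to a point whose range differences match those of the source within $C$ times the bounds. Without computational limits, error $O(\omega_C)$ can be guaranteed on all instances if and only if $C\ge2$. We give a polynomial-time method, consisting of one second-order cone program and a set of linear programs, whose error is at most $(1000/\epsilon)\,\omega_{4+\epsilon}$ for every $\epsilon\in(0,1]$. This holds for every dimension, sensor geometry, source location, and error level. We then prove that the constant 4 is sharp when the dimension is part of the input: no polynomial-time method has error $O(\omega_C)$ for any $C<4$, unless NP has randomized algorithms running in time $n^{O(\log\log n)}$. A shorter version of the method has error $O(\omega_8)$ and, in fixed dimension, uses a number of arithmetic operations that is linear in the number of sensors. By contrast, the robust least squares estimator of Wang, So, and Li and its two recommended relaxations do not have error $O(\omega_C)$ for any $C$.**

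***Index Terms*—Robust Localization, Time-Difference of Arrival (TDOA), Non-Line of Sight (NLOS), Worst-Case Error, Computational Complexity**

## I. Introduction

A network of synchronized sensors can localize an emitter by comparing the times at which its signal arrives. In buildings and cities, however, the direct paths are often blocked. The resulting non-line-of-sight (NLOS) delays corrupt the time-difference-of-arrival (TDOA) measurements, and their distribution is seldom known.

Wang, So, and Li [1] addressed this difficulty by assuming only that the NLOS errors are bounded. They formulated a robust least squares (RLS) problem in arbitrary dimension, derived a second-order cone relaxation (SOCR) and a refined semidefinite relaxation (SDR), and studied tightness and uniqueness. Their aim was an estimate that stays accurate for every admissible error. Their analysis, however, does not bound the distance from the estimate to the source.

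Another line of work deals directly with the set of locations consistent with the data. Semidefinite relaxations of its Chebyshev center are given in [2], [3], and enclosing sets for range measurements are constructed in [4], [5]. The resulting error bounds reflect the size of a relaxed set, which can far exceed the true ambiguity. A formal analysis of this loss is left open in [5], and the follow-up [6] bounds the size of the relaxed set in terms of the sensor geometry. To our knowledge, no method that runs in time polynomial in both the number of sensors and the dimension has been shown to compete with the best possible error on all geometries.

In this paper, we determine the extent to which this is possible. Let $\omega_C$ be the largest distance from the source to a point whose range differences match those of the source within $C$ times the error bounds. We say that an estimator has *inflation factor* $C$ if its error is always at most a universal constant times $\omega_C$. With unlimited computation, the smallest inflation factor is 2. The RLS estimator, the SOCR, and the refined SDR have no finite inflation factor. Our main results are as follows.

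- A single polynomial-time method has every inflation factor $C>4$ (Theorem 1). It requires only that the error bounds be known and valid. The array may be degenerate, the source may be far away, and the errors may be comparable to the ranges.
- When the dimension is part of the input, no polynomial-time method has an inflation factor $C<4$, unless $\mathrm{NP}\subseteq\mathrm{RTIME}(n^{O(\log\log n)})$ (Theorem 2).

Thus, under this complexity assumption, efficient computation costs exactly a doubling of the error bounds. The lower bound applies to every convex relaxation and rounding scheme that runs in polynomial time.

Under the same assumption, one cannot even find in polynomial time a location that fits the data within a constant multiple of the bounds. Our method succeeds because it need not find one. It probes a convex relaxation along a few directions. If no probe produces a location that fits, then the source must have a competitor with nearly the same range differences, at a distance comparable to the error of the relaxed solution. The competitor is used only in the analysis.

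Two limitations should be noted. First, the gap between 2 and 4 concerns growing dimension. In fixed dimension, the factor 2 can be attained by enumeration, and our contribution there is a linear-time method with factor 8. Second, the multiplicative constants are large and have not been optimized. We make no claim about average performance in experiments.

Several ingredients are classical. The benchmark is a local form of the modulus of continuity from optimal recovery [7]. Linearizing the measurements with an extra variable, and intersecting a line with the remaining quadric, go back to [8], [9]. The hardness of maximizing a Euclidean norm over a polytope [10], [11] is the closest precedent for Theorem 2. Those results concern optimal values, whereas a sharp threshold for estimation requires a polytope with essentially one long direction. We build one from unique satisfiability [12], low-degree extensions and curves [13], and the line-point test [14].

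The paper is organized as follows. Section II defines the model and the benchmark. Section III presents the method, and Section IV analyzes it. Section V proves the lower bound, and Section VI concludes.

We use the following notation. The Euclidean norm is $\|\cdot\|$. A vector $z\in\mathbb R^{d+1}$ is written $z=(z_x,z_r)$, with $z_x\in\mathbb R^d$ and $z_r\in\mathbb R$. The second-order cone is $\mathcal K=\{z:\|z_x\|\le z_r\}$, with boundary $\partial\mathcal K$ and interior $\operatorname{int}\mathcal K$. We put $G(z,z')=z_rz'_r-z_x^Tz'_x$ and $G(z)=G(z,z)$. The length of an interval $I$ is $|I|$.

## II. Problem Formulation

Let $s_0,\dots,s_N\in\mathbb R^d$ be known sensor locations, with the reference sensor at $s_0=0$. Put $f_i(x)=\|x-s_i\|-\|x\|$. A source at $x^*$ produces the range-difference measurements

$$d_i=f_i(x^*)+e_i,\qquad |e_i|\le\rho_i\qquad\text{for } i=1,\dots,N,\tag{1}$$

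where the bounds $\rho_i\ge0$ are known. This is the model of [1], with the measurement noise included in $e_i$. Asymmetric error intervals are handled by shifting $d_i$. An *instance* is a collection of data $(s_i,d_i,\rho_i)$ for which

$$\mathcal F=\{x:|f_i(x)-d_i|\le\rho_i\text{ for all }i\}$$

is non-empty. Any point of $\mathcal F$ could be the source. For $C\ge0$, define

$$\omega_C(x^*)=\sup\{\|x-x^*\|:|f_i(x)-f_i(x^*)|\le C\rho_i\text{ for all }i\}\in[0,\infty].$$

*Definition 1:* An estimator $\hat x$ has *inflation factor* $C$ if there is a constant $L$ such that $\|\hat x-x^*\|\le L\,\omega_C(x^*)$ for all $d$ and $N$, all instances, and all $x^*\in\mathcal F$.

To see why this benchmark is natural, suppose that $|f_i(x)-f_i(x^*)|\le2\rho_i$ for all $i$. The data $d_i=(f_i(x)+f_i(x^*))/2$ are then consistent with both points, so every estimator errs by at least $\|x-x^*\|/2$ for one of them. The following fact makes this precise.

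*Proposition 1:* Any estimator with values in $\mathcal F$ has inflation factor 2, with $L=1$. No estimator has an inflation factor below 2.

*Proof:* The first claim is the triangle inequality. For the second, take $s_{1,2}=(\pm4/3,0)$, $d_{1,2}=2/3$, and $\rho_{1,2}=0$. These measurements force $x=(0,\pm1)$. Add $s_3=(0,2)$ with $d_3=\rho_3=1$. Both points lie in $\mathcal F$, and their values of $f_3$ are 0 and 2. Hence $\omega_C$ vanishes at both points when $C<2$, and no estimate can equal both. ∎

Let us compare the methods of [1] with this benchmark. Put $h_i=d_i^2-2d_ir_i-2s_i^Tx+\|s_i\|^2$. The RLS problem minimizes

$$\sum_i\max_{|e|\le\rho_i}\big(h_i+e^2-2(d_i-r_i)e\big)^2$$

subject to $r_i=\|x-s_i\|$. The SOCR minimizes the majorant $\sum_i(|h_i|+2\rho_i|d_i-r_i|+\rho_i^2)^2$ subject to $r_i\ge\|x-s_i\|$. The refined SDR keeps these inequalities, and its objective is at least the majorant [1, Theorem 1]. It attains the majorant at the rank-one lifting of any point with $r_i=\|x-s_i\|$.

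*Example 1:* Let $d=1$, $x^*=1$, $s_1=2$, and $s_i=-i$ for $i\ge2$. Use the error-free data $d_1=0$ and $d_i=i$, with a common bound $\rho\in(0,1/2]$. If $x\ge1/2$, then $r_i-d_i\ge x$ for $i\ge2$, and $h_i=0$ in the RLS problem. All three objectives are therefore at least $(N-1)\rho^2$. At $x=0$, each can be made at most $(2+\rho)^4+(N-1)\rho^4$, which is smaller once $(N-1)\rho^2\ge53$.

For such $N$, all three methods err by more than $1/2$. Yet sensor 1 alone gives $\omega_C(x^*)\le C\rho/2$ whenever $C\rho<2$. Letting $\rho\to0$ shows that none of them has a finite inflation factor. ∎

This leads to the question that we answer in the rest of the paper.

**Question (Q):** Which inflation factors can be achieved in polynomial time?

## III. A Linear Programming-Based Localization Method

We identify a location $x$ with the point $(x,\|x\|)\in\partial\mathcal K$. For $z\in\mathcal K$ and $i=0,\dots,N$, define

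$$R_i(z)=\sqrt{\|z_x-s_i\|^2+G(z)}=\sqrt{z_r^2-2s_i^Tz_x+\|s_i\|^2},\qquad f_i(z)=R_i(z)-z_r.$$

On $\partial\mathcal K$, these are the true ranges and range differences. In general, $R_i(z)$ and $z_r$ are the distances from $(z_x,\sqrt{G(z)})$ to $(s_i,0)$ and to the origin. Hence

$$|R_i(z)-z_r|\le\|s_i\|\le R_i(z)+z_r.\tag{2}$$

For $t\in\mathbb R$, the affine function

$$L_i(z;t)=2tz_r+t^2+2s_i^Tz_x-\|s_i\|^2$$

equals $(z_r+t)^2-R_i(z)^2$ on $\mathcal K$. Let $\mathcal P$ be the polyhedron defined by $z_r\ge0$ and, for $i=1,\dots,N$,

$$z_r+d_i+\rho_i\ge0,\qquad L_i(z;d_i+\rho_i)\ge0,\tag{3a}$$

$$L_i(z;d_i-\rho_i)\le0\quad\text{if } d_i-\rho_i>-\|s_i\|.\tag{3b}$$

Our convex relaxation is $\mathcal Z=\mathcal P\cap\mathcal K$.

*Proposition 2:* We have $\mathcal Z=\{z\in\mathcal K:|f_i(z)-d_i|\le\rho_i\text{ for all }i\}$. In particular, $\mathcal F$ corresponds to $\mathcal P\cap\partial\mathcal K$.

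*Proof:* Let $z\in\mathcal K$. Condition (3a) says exactly that $R_i(z)\le z_r+d_i+\rho_i$. Now put $t=d_i-\rho_i$. If $t\le-\|s_i\|$, then $f_i(z)\ge t$ by (2). Otherwise, (2) gives $R_i(z)>-(z_r+t)$. Thus $f_i(z)\ge t$ is equivalent to $R_i(z)\ge|z_r+t|$, which is (3b). ∎

The proposed method is as follows. Ties are broken arbitrarily.

**Algorithm 1**

1. Find a minimizer $y$ of $z_r$ over $\mathcal Z$. If $y\in\partial\mathcal K$, return $y_x$.
2. Maximize over $\mathcal P$ each of the linear functions
$$z_r,\qquad -G(y,z),\qquad (y_x-s_i)^Tz_x\quad(i=1,\dots,N).\tag{4}$$
If the program has an optimal solution $z$, let $\Gamma$ be the segment from $y$ to $y+\frac43(z-y)$. If it is unbounded, let $\Gamma\subseteq\mathcal P$ be a ray from $y$ along which the objective is unbounded. If $\Gamma$ contains a point $w\in\partial\mathcal K$, return $w_x$.
3. If no such point is found, return $y_x$.

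The minimizer in Step 1 exists because $\mathcal Z$ is non-empty and the sublevel sets of $z_r$ in $\mathcal Z$ are compact. The *short version* of the algorithm uses only the first two functions in (4).

*Theorem 1:* For every instance, every $x^*\in\mathcal F$, and every $\epsilon\in(0,1]$, the output of Algorithm 1 satisfies

$$\|\hat x-x^*\|\le\max\Big\{\omega_{4+\epsilon}(x^*),\ \frac{1000}{\epsilon}\,\omega_4(x^*)\Big\}.$$

The output of the short version satisfies

$$\|\hat x-x^*\|\le\max\{\omega_8(x^*),\ 1200\,\omega_4(x^*)\}.$$

If either version stops in Step 1 or Step 2, then $\|\hat x-x^*\|\le\omega_4(x^*)$.

The algorithm does not depend on $\epsilon$, and adding sensors can only improve these bounds. When all $\rho_i=0$, both versions recover the source whenever the data determine it.

*Remark:* Suppose instead that each source-sensor path has its own delay in a known interval of half-width $\sigma_i$, as in the NLOS model simulated in [1]. The natural benchmark $\Omega_C(x^*)$ is then the supremum of $\|x-x^*\|$ over all $(x,t)$ with $\big|\|x-s_i\|-\|x^*-s_i\|-t\big|\le C\sigma_i$ for $i=0,\dots,N$. Take a sensor with the smallest $\sigma_i$ as the reference. Then (1) holds with $\rho_i=\sigma_i+\sigma_0\le2\sigma_i$, so $\omega_C\le\Omega_{2C}$. Theorem 1 therefore gives error at most $(1000/\epsilon)\,\Omega_{8+2\epsilon}$. We do not claim that 8 is sharp for this model.

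## IV. Analysis of the Proposed Method

We first show that any point returned in Step 2 nearly fits the data. Next, we show that tangential width of $\mathcal Z$ forces real ambiguity in the source location. We then prove Theorem 1 and discuss the running time.

The accuracy analysis rests on one identity. For $z\in\mathcal K$, we have $f_i(z)^2+2z_rf_i(z)=\|s_i\|^2-2s_i^Tz_x$. Fix a base point $z^\circ\in\mathcal K$, and put $e=f_i(z)-f_i(z^\circ)$ and $\delta=z_r-z_r^\circ$. Subtracting the equations for $z$ and $z^\circ$ gives

$$eA=\ell_i(z-z^\circ),\tag{5}$$

where $\ell_i(v)=-2s_i^Tv_x-2f_i(z^\circ)v_r$ is linear and

$$A=e+2R_i(z^\circ)+2\delta=R_i(z)+R_i(z^\circ)+\delta=2R_i(z)-e.\tag{6}$$

### A. Extrapolation Analysis

*Proposition 3:* Let $y,z\in\mathcal K$ with $z_r\ge y_r$. Suppose that $w=y+t(z-y)\in\mathcal K$ for some $t\in[1,4/3]$. Then $f_i(w)$ lies between $f_i(y)$ and $2f_i(z)-f_i(y)$ for every $i$.

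*Proof:* Put $a=f_i(z)-f_i(y)$, $e=f_i(w)-f_i(y)$, $R=R_i(y)$, and $\delta=z_r-y_r\ge0$. The function $\chi(\xi)=\xi(\xi+2R+2t\delta)$ is strictly increasing for $\xi\ge-(R+t\delta)$. This range contains $e$, because $R_i(w)\ge0$. By (5),

$$\chi(e)=ta(a+2R+2\delta).$$

By (6), $a+2R+2\delta\ge0$. Consider the following cases.

*Case 1:* $a\ge0$. Then $\chi(0)\le\chi(e)\le\chi(2a)$, so $0\le e\le2a$.

*Case 2:* $a<0$. Then $\chi(e)\le0$, so $e\le0$. If $2|a|\ge R+t\delta$, then $e\ge2a$ is immediate. Otherwise,

$$\chi(e)-\chi(2a)=|a|\big[(4-2t)R+2t\delta-(4-t)|a|\big]\ge|a|\big[(2-\tfrac32t)R+\tfrac12t^2\delta\big]\ge0,$$

which again gives $e\ge2a$. ∎

### B. Tangential Ambiguity Analysis

Fix $x^*\in\mathcal F$ with $x^*\ne0$. Put $r^*=\|x^*\|$, $z^*=(x^*,r^*)$, $u=x^*/r^*$, and $R_i^*=\|x^*-s_i\|$. Define the linear maps

$$\nu(z)=z_r-u^Tz_x,\qquad \pi(z)=z_ru-z_x.$$

Both vanish at $z^*$. The hyperplane $\nu=0$ is tangent to $\mathcal K$ there, with $\nu\ge0$ on $\mathcal K$ and $\nu>0$ on $\operatorname{int}\mathcal K$. Expansion gives

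$$G(z)=2z_r\nu(z)-\|\pi(z)\|^2.\tag{7}$$

With the convention $\rho_0=0$, define the length scale

$$W=\min_{0\le i\le N}(R_i^*+2\rho_i)\le r^*.$$

If $j$ attains this minimum and $z\in\mathcal Z$, then $0\le R_j(z)\le W+z_r-r^*$ by Proposition 2. Since $\|z_x-s_j\|\le R_j(z)$, we obtain

$$z_r\ge r^*-W,\qquad \|z_x-x^*\|\le2W+z_r-r^*\qquad\text{for } z\in\mathcal Z.\tag{8}$$

*Proposition 4:* Let $z^1,z^2\in\mathcal Z$ satisfy $z_r^1,z_r^2\le r^*+W$, $\nu(z^1)>0$, and $\nu(z^1)\ge\nu(z^2)$. Then

$$T=(z^2-z^*)-\frac{\nu(z^2)}{\nu(z^1)}(z^1-z^*)$$

satisfies $\|T_x\|\le20\,\omega_4(x^*)$.

*Proof:* Put $\Delta^k=z^k-z^*$, so that $|\Delta_r^k|\le W$ by (8). Consider the convex set

$$\mathcal Q=\{z^*+a_1\Delta^1+a_2\Delta^2:|a_1|+|a_2|\le1/6\}.$$

We first claim that

$$|f_i(w)-f_i(z^*)|\le4\rho_i\qquad\text{for all } w\in\mathcal Q\cap\mathcal K\text{ and all }i.\tag{9}$$

Use (5) and (6) with base point $z^*$, and abbreviate $R=R_i^*$ and $\rho=\rho_i$. Since $W\le R+2\rho$,

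$$|\ell_i(\Delta^k)|\le2\rho(2\rho+2R+2W)\le2\rho(4R+6\rho).$$

The quantities $e,A,\delta$ associated with $w$ therefore satisfy

$$|eA|\le\rho(4R+6\rho)/3,\qquad|\delta|\le(R+2\rho)/6.$$

Suppose that $|e|>4\rho$. Then $A>3\rho$, by the first expression in (6) if $e>0$ and by the third if $e<0$. The second expression gives $A\ge(5R-2\rho)/6$, and hence $R\le4A/3$. It follows that $|e|A\le\frac{22}9\rho A$ with $A>0$. This contradiction proves (9).

Next, we find two boundary points in $\mathcal Q$. Put $b=1/20$. The points $z^*\pm bT$ lie in $\mathcal Q$. They are not in $\operatorname{int}\mathcal K$, because $\nu(T)=0$. The points

$$v^+=z^*+b\Delta^2,\qquad v^-=z^*-b\Delta^2+\tfrac7{60}\Delta^1$$

also lie in $\mathcal Q$, and $v^\pm$ is obtained from $z^*\pm bT$ by adding a non-negative multiple of $\Delta^1$.

By convexity, $v^+\in\mathcal K$. For $v^-$, note that (7) gives $\|\pi(z^k)\|^2\le4r^*\nu(z^1)$ for $k=1,2$. Therefore

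$$v_r^-\ge\tfrac56r^*,\qquad \nu(v^-)\ge\tfrac1{15}\nu(z^1),\qquad \|\pi(v^-)\|^2\le\tfrac19r^*\nu(z^1).$$

By (7), $G(v^-)\ge0$, so $v^-\in\mathcal K$ as well.

Consequently, there are $a_\pm\ge0$ such that

$$w^\pm=z^*\pm bT+a_\pm\Delta^1\in\mathcal Q\cap\partial\mathcal K.$$

By (9), $\|w_x^\pm-x^*\|\le\omega_4(x^*)$. If $a_+=a_-=0$, we are done. Otherwise, the identity

$$a_-(w^+-z^*)-a_+(w^--z^*)=b(a_++a_-)T$$

yields $b\|T_x\|\le\omega_4(x^*)$. ∎

### C. Accuracy Analysis

*Proof of Theorem 1:* Write $\omega=\omega_4(x^*)$, which we may assume to be finite.

Suppose first that the algorithm stops in Step 1 or Step 2. If the boundary point found lies in $\mathcal P$, then the output lies in $\mathcal F$ and Proposition 1 applies. Otherwise, the point is $w=y+t(z-y)$ with $1<t\le4/3$. Then $z\in\mathcal Z$ by convexity of $\mathcal K$, and $z_r\ge y_r$ by the choice of $y$. Proposition 3 gives $|f_i(w)-d_i|\le3\rho_i$ for all $i$, so the error is at most $\omega$.

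Suppose now that Step 3 is reached. Then $y\in\operatorname{int}\mathcal K$ and $r^*\ge y_r>0$, and every set $\Gamma$ lies in $\operatorname{int}\mathcal K$. Put

$$\Delta=y-z^*,\qquad D=\|y_x-x^*\|,\qquad \delta=r^*-y_r\ge0.$$

Every $z\in\mathcal Z$ has the decomposition

$$z=z^*+\mu\Delta+T,\qquad \mu=\nu(z)/\nu(y)\ge0,\qquad T_r=u^TT_x.\tag{10}$$

If $z_r\le r^*+W$, apply Proposition 4 to the pair $(y,z)$ when $\mu\le1$, and to $(z,y)$ when $\mu>1$. This gives

$$\|T_x\|\le20\max\{1,\mu\}\,\omega.\tag{11}$$

*Case 1: Some point of $\mathcal Z$ has $z_r>r^*+W$.*

By convexity, there is a $z\in\mathcal Z$ with $z_r=r^*+W$. In (10), we then have $\|T_x\|\ge T_r=W+\mu\delta\ge W$. By (8), $D\le2W$ and

$$\mu D\le\|z_x-x^*\|+\|T_x\|\le3W+\|T_x\|.$$

Thus $\max\{1,\mu\}D\le4\|T_x\|$. By (11), $D\le80\omega$, which proves both bounds.

*Case 2: Every point of $\mathcal Z$ has $z_r\le r^*+W$.*

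Now $\mathcal Z$ is bounded, so no $\Gamma$ is a ray. Let $\varphi$ be an objective used in Step 2, and let $z\in\mathcal Z$ be the maximizer found. Since $\nu>0$ at the far end of $\Gamma$, we have $1+\frac43(\mu-1)>0$; i.e., $\mu>1/4$. Put $U=T/\mu$ and $\theta=80\omega$. From (10), (11), and $\varphi(z)\ge\varphi(z^*)$, we get

$$\varphi(z^*-y)\le\varphi(U),\qquad U_r=u^TU_x,\qquad\|U_x\|\le\theta.$$

Note that $-G(y,U)=(y_x-x^*+\delta u)^TU_x$. The objectives in (4) therefore yield

$$\delta\le\theta,\tag{12a}$$

$$G(y)-G(y,z^*)\le(D+\delta)\theta,\tag{12b}$$

$$(y_x-s_i)^T(x^*-y_x)\le\theta\|y_x-s_i\|\quad\text{for } i=1,\dots,N.\tag{12c}$$

For the short version, only (12a) and (12b) are available.

Set $\eta=2\epsilon/25$ for the full version and $\eta=1/15$ for the short version. If $D\le\theta/\eta$, the theorem holds. We may thus assume that $\theta<\eta D$. We will construct a location at distance at least $D$ from $x^*$ with nearly the same range differences.

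*The mirror point.* Put

$$H=D^2-\delta^2>0,\qquad\lambda=G(y)/H>0,\qquad\kappa=\frac{1+\eta}{1-\eta}.$$

Since $G(\Delta)=-H$ and $G(z^*)=0$, we have $2G(y,z^*)=(1+\lambda)H$. Hence (12a) and (12b) give

$$\lambda\le1+\frac{2\theta}{D-\delta}\le\kappa.$$

Moreover, $G(z^*+t\Delta)=tH(1+\lambda-t)$. For $1\le t<1+\lambda$, this is positive, so the last coordinate cannot vanish and remains positive. It follows that

$$z'=z^*+(1+\lambda)\Delta\in\partial\mathcal K,\qquad\|z_x'-x^*\|=(1+\lambda)D\ge D.\tag{13}$$

*Its range differences.* Fix $i$, and write

$$R=R_i^*,\quad R'=R_i(z'),\quad\bar R=R_i(y),\quad p=\|y_x-s_i\|,\quad c=(y_x-s_i)^T(x^*-y_x).$$

Then

$$R^2=p^2+2c+D^2,\qquad R'^2=p^2-2\lambda c+\lambda^2D^2,\qquad\bar R^2\le p^2+\lambda D^2,\tag{14}$$

and consequently

$$(1+\lambda)\bar R^2\le\lambda R^2+R'^2.\tag{15}$$

Let $\bar e=f_i(y)-f_i(z^*)$ and $e'=f_i(z')-f_i(z^*)$. By (5) and (6),

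$$e'\big(R+R'-(1+\lambda)\delta\big)=(1+\lambda)\,\bar e\,(R+\bar R-\delta).$$

The triangle inequality gives $R+R'\ge(1+\lambda)D$ and $R+\bar R\ge D$. Since $0\le\delta\le\eta D$ and $|\bar e|\le2\rho_i$, we obtain

$$|e'|\le\frac{2\rho_i\Lambda}{1-\eta},\qquad\text{where }\ \Lambda=\frac{(1+\lambda)(R+\bar R)}{R+R'}.\tag{16}$$

*The short version.* By (15), $\Lambda\le1+\kappa+\sqrt{\kappa(1+\kappa)}$. Here $\kappa=8/7$, so $\Lambda<3.71$ and $|e'|\le8\rho_i$. By (13), $D\le\omega_8(x^*)$, as required.

*The full version.* By (12c), $c\le\eta Dp$. Hence (14) gives

$$R^2\le(1+\eta)(p^2+D^2),\qquad R'^2\ge(1-\eta)(p^2+\lambda^2D^2).\tag{17}$$

Consider the following sub-cases.

*Case 2a:* $\lambda>1$. By (14) and (17), $\bar R\le R'/\sqrt{1-\eta}$. Thus

$$\Lambda\le(1+\kappa)(1-\eta)^{-1/2}=2(1-\eta)^{-3/2}.$$

*Case 2b:* $\lambda\le1$. Put $b=\sqrt\kappa\,R'$. Then $b\ge R'$, and $b\ge\lambda R$ by (17). Therefore

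$$\begin{aligned}\big((1-\lambda)R+2b\big)^2-(1+\lambda)(\lambda R^2+b^2)&=(1-3\lambda)R^2+4(1-\lambda)Rb+(3-\lambda)b^2\\&\ge(1+\lambda)(1-\lambda^2)R^2\ge0.\end{aligned}$$

Together with (15), this gives $(1+\lambda)\bar R\le(1-\lambda)R+2b$. Hence $\Lambda\le2\sqrt\kappa\le2(1-\eta)^{-1}$.

In both sub-cases, (16) and Bernoulli's inequality yield

$$|e'|\le\frac{4\rho_i}{(1-\eta)^{5/2}}\le\frac{4\rho_i}{1-\epsilon/5}\le(4+\epsilon)\rho_i.$$

This holds for every $i$. By (13), $D\le\omega_{4+\epsilon}(x^*)$. ∎

### D. Complexity Analysis

Step 1 is a second-order cone program, and such programs are usually solved only approximately. The following result shows that no approximation is needed here.

*Proposition 5:* For rational data, an estimate satisfying the bounds of Theorem 1 can be computed exactly, with coordinates in a quadratic extension of $\mathbb Q$, in time polynomial in the input length. For fixed $d$, the short and full versions take $O(N)$ and $O(N^2)$ arithmetic operations, respectively.

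*Proof:* If $0\in\mathcal P$, return $0$. Otherwise, write $\mathcal P=\{z:Az\ge b\}$ and define

$$\hat{\mathcal P}=\{(v,h):A(v,1)\ge hb,\ h\ge0\}.$$

The map $(v,h)\mapsto(v,1)/h$ identifies $\mathcal Z$ with the points of $\hat{\mathcal P}$ that have $h>0$ and $\|v\|\le1$. Minimize $\|v\|^2$ over $\hat{\mathcal P}$. This convex quadratic program can be solved exactly in polynomial time [15]. Its value is at most 1, and its optimal $v$ is unique.

If the value is 1, then some optimal solution has $h>0$ because $\mathcal F\ne\emptyset$, and linear programming finds one. If the value is below 1, find any point of $\hat{\mathcal P}$ with $h>0$ and move slightly from the minimizer toward it. In either case, we obtain a rational point $y^0\in\mathcal Z$.

Next, minimize $z_r$ over $\mathcal P$. If the minimizer found lies in $\operatorname{int}\mathcal K$, it is a valid rational choice of $y$. Otherwise, the segment joining it to $y^0$ meets $\mathcal P\cap\partial\mathcal K$, and we return the corresponding point of $\mathcal F$. Step 2 requires only rational linear programs and scalar quadratic equations.

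Each program has $O(d)$ variables and $O(N)$ constraints. For fixed $d$, it can be solved in $O(N)$ arithmetic operations [16]. ∎

For comparison, the interior-point bounds in [1] for fixed $d$ are of order $N^{3.5}$ for the SOCR and $N^{6.5}$ for the refined SDR, up to a precision factor.

We also note that a point of $\mathcal F$ can be found with $N^{O(d)}$ operations. Write $\mathcal P$ as the convex hull of finitely many points plus the cone generated by finitely many directions. Since $\mathcal P\not\subseteq\operatorname{int}\mathcal K$, one of the points lies outside $\operatorname{int}\mathcal K$ or one of the directions lies outside $\mathcal K$. The corresponding segment or ray from $y^0$ meets $\mathcal P\cap\partial\mathcal K$. This is why $d$ must be part of the input in the next section.

## V. Hardness of Inflation Factors Below Four

*Theorem 2:* Suppose that a randomized polynomial-time algorithm, given any rational instance in any dimension, achieves either of the following with probability at least $2/3$:

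(a) $\|\hat x-x^*\|\le L\,\omega_C(x^*)$ for each fixed $x^*\in\mathcal F$, where $C<4$ and $L$ are constants;

(b) $|f_i(\hat x)-d_i|\le C\rho_i$ for all $i$, where $C$ is any constant.

Then $\mathrm{NP}\subseteq\mathrm{RTIME}(n^{O(\log\log n)})$.

We will hide a satisfying assignment in a unit vector $u$ so that every location that roughly fits the data is near $u$ or $-u$. Below inflation factor 4, the locations near $-u$ are excluded. An accurate estimate must then reveal the assignment.

### A. Encoding a Formula

Consider a 3-CNF formula with $n$ variables and exactly one satisfying assignment. Let $m$ be the least positive even integer with $m\ge\log_2n$. Let $q$ be a prime in $[Mm,2Mm]$, where $M$ is a large constant to be chosen later. Put $V=\mathbb F_q^m$ and

$$S=\Big\{v\in\mathbb Z_{\ge0}^m:\sum_jv_j\le m\Big\}\subseteq V,\qquad |S|=\binom{2m}m\ge n.$$

Every function $S\to\mathbb F_q$ extends uniquely to a polynomial of total degree at most $m$. Indeed, the evaluation matrix on $S$ of the basis $\prod_j\binom{v_j}{k_j}$, $k\in S$, is triangular with unit diagonal.

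Identify the variables with $n$ points of $S$. Impose the following *checks* on a polynomial: its value at each variable point is 0 or 1, its value at every other point of $S$ is 0, and each clause is satisfied. Each check concerns three points, with repetitions allowed. Exactly one polynomial $g$ of degree at most $m$ passes all checks.

A *view* is a pair $(\gamma,\mathcal G)$, where $\gamma:\mathbb F_q\to V$ and $\mathcal G$ is a set of univariate polynomials. There are two kinds.

- *Line views:* For $v,w\in V$, let $\gamma(t)=v+tw$, and let $\mathcal G$ contain all polynomials of degree at most $m$.
- *Check views:* For each check and each $w\in V$, let $\gamma$ be the curve of degree at most 3 that passes through the points of the check at $t=0,1,2$ and through $w$ at $t=3$. Let $\mathcal G$ contain the polynomials of degree at most $3m$ whose values at $0,1,2$ pass the check.

In every view, $g\circ\gamma\in\mathcal G$.

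Let $\mathcal E=\mathbb R^{V\times\mathbb F_q}$, with inner product

$$\langle\xi,\xi'\rangle=q^{-m}\sum_{v,a}\xi(v,a)\xi'(v,a).$$

As $m$ is even, a rational rescaling identifies $\mathcal E$ with standard Euclidean space. Define the unit vector $u\in\mathcal E$ by $u(v,a)=\mathbf 1[a=g(v)]$.

A *test* consists of a view and a function $\psi:\mathbb F_q^2\to\{-1,0,1\}$. We require either that $\psi(t,\cdot)$ have at most one non-zero entry for each $t$, or that $\psi$ be supported on a single value of $t$. The test defines the linear functional

$$\tau(\xi)=\sum_{t,a}\psi(t,a)\,\xi(\gamma(t),a).$$

Let $I_\tau$ be the smallest interval containing $0$, $1$, and the numbers $\sum_t\psi(t,p(t))$ for all $p\in\mathcal G$. Then $\tau(u)\in I_\tau$ and $|I_\tau|\ge1$.

There are at most $(2q+1)^q+q3^q$ choices of $\psi$, and each $\mathcal G$ has at most $q^{3m+1}$ elements. Thus all tests and intervals can be listed in time $n^{O(\log\log n)}$ without knowing $g$. The key property of the construction is that $u$ is the only long direction that the tests allow.

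*Proposition 6:* For every $B\ge1$ and $\beta>0$, the following holds once $M$ is large enough in terms of $B$ and $\beta$ alone. If $|\tau(\xi)|\le B|I_\tau|$ for all tests, then

$$|\langle\xi,u\rangle|\le B,\qquad\|\xi-\langle\xi,u\rangle u\|^2\le\beta.$$

The proof is given in the Appendix.

### B. Reduction to Localization

*Proof of Theorem 2:* By [12], there is a randomized polynomial-time reduction from SAT to 3-SAT that preserves unsatisfiability and maps a satisfiable formula, with inverse-polynomial probability, to one with a unique satisfying assignment. It therefore suffices to find the assignment encoded by $g$, with constant probability, in time $n^{O(\log\log n)}$. On other formulas, we stop the computation at the same time limit and verify any assignment produced.

*The sensors.* We work in $\mathbb R\times\mathcal E$, with the reference sensor at the origin. Place two sensors at $(\pm4/3,0)$, each with measurement $2/3$ and error bound 0. These two measurements are satisfied exactly by the points $x=(0,\xi)$ with $\|\xi\|=1$.

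Fix a rational constant $\zeta>0$. For each test, write $\tau(\xi)=\langle a_\tau,\xi\rangle$ and place a sensor at $(J,-a_\tau)$. Here $J$ is the least positive integer with $(1+\|a_\tau\|)^4/(8J^2)\le\zeta$ for all tests. For $\|\xi\|=1$, the corresponding range difference is

$$f_\tau(0,\xi)=\sqrt{J^2+\|\xi+a_\tau\|^2}-1.$$

Since $0\le1+t/2-\sqrt{1+t}\le t^2/8$ for $t\ge0$, we have

$$\tau(\xi)-\zeta\le J\big(f_\tau(0,\xi)-f_\tau^\circ\big)\le\tau(\xi),\qquad f_\tau^\circ=J-1+\frac{1+\|a_\tau\|^2}{2J}.\tag{18}$$

Let $c_\tau$ be the midpoint of $I_\tau$, and set

$$d_\tau=f_\tau^\circ+c_\tau/J,\qquad\rho_\tau=(|I_\tau|/2+\zeta)/J.$$

These data are rational and have size $n^{O(\log\log n)}$. By (18), $x^*=(0,u)\in\mathcal F$.

Suppose that the range differences of $x$ match those of $x^*$ within $C'$ times the bounds. Then $x=(0,\xi)$ with $\|\xi\|=1$, and (18) gives

$$|\tau(\xi-u)|\le\big(C'/2+(C'+1)\zeta\big)|I_\tau|\qquad\text{for all tests}.\tag{19}$$

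*Part (a).* By monotonicity of $\omega_C$, we may assume that $C=4-\epsilon$ for a rational $\epsilon\in(0,1)$. Take $C'=C$ and $\zeta=\epsilon/20$. By (19), Proposition 6 applies to $\xi-u$ with $B=2-\epsilon/4$. Writing $\lambda=\langle\xi,u\rangle$, we get

$$\lambda\ge-1+\epsilon/4,\qquad1-\lambda^2\le\beta.$$

If $\beta<\epsilon/4$, these inequalities force $\lambda\ge1-\beta$, so $\|\xi-u\|^2\le2\beta$. Hence $\omega_C(x^*)\le\sqrt{2\beta}$. Choose $\beta$ so that also $L\sqrt{2\beta}\le1/6$. The $\mathcal E$-component of the algorithm's output is then within $1/6$ of $u$.

*Part (b).* Take $C'=C+1$ and $\zeta=1$. By (19) and Proposition 6 with $B=2C+3$ and $\beta=1/72$, the output $(0,\xi)$ satisfies $1-\langle\xi,u\rangle^2\le\beta$. One of $\pm\xi$ is thus within $1/6$ of $u$, and we try both.

*Decoding.* After rational approximation, we have a vector $\hat\xi$ with $\|\hat\xi-u\|\le1/5$. Let $\hat g(v)$ maximize $\hat\xi(v,\cdot)$. If $\hat g(v)\ne g(v)$, then

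$$\big(1-\hat\xi(v,g(v))\big)^2+\hat\xi(v,\hat g(v))^2\ge1/2.$$

Thus $\hat g$ differs from $g$ on at most a fraction $2/25$ of $V$.

Fix $v\in S$. By Markov's inequality, for at least a fraction $17/25$ of all $w\in V$, the values $\hat g(v+tw)$ and $g(v+tw)$ differ for less than a quarter of the non-zero $t$. Since $m\le(q-1)/2$, for each such $w$ the polynomial $g(v+tw)$ is the unique one of degree at most $m$ nearest to $\hat g(v+tw)$ on the non-zero $t$. We find a nearest polynomial for every $w$ by enumeration, evaluate it at $0$, and take a majority vote. This recovers $g(v)$ in time $q^{O(m)}=n^{O(\log\log n)}$, and hence the satisfying assignment. ∎

## VI. Conclusion

We studied the worst-case location error of efficient methods for TDOA-based localization with known error bounds. One second-order cone program and $N+2$ linear programs give error $O(\omega_{4+\epsilon}/\epsilon)$ on every instance. When the dimension is part of the input, the constant 4 cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{RTIME}(n^{O(\log\log n)})$, although 2 suffices with unlimited computation. It remains open whether the factor $C=4$ itself is attainable in polynomial time, and what the exact threshold is when every source-sensor path has its own error interval.

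## Appendix: Proof of Proposition 6

We use the following consequence of the line-point test of Harsha, Kumar, Saptharishi, and Sudan [14, Theorem 1.5].

*Line-point test:* For every $\vartheta\in(0,1/2)$, there is an $M_0$ such that the following holds whenever $q\ge M_0m$. Let $F:\mathbb F_q^m\to\mathbb F_q$. On each line, consider the largest fraction of points at which $F$ agrees with a univariate polynomial of degree at most $m$. If this fraction averages at least $2\vartheta$ over all lines, then $F$ agrees with some polynomial of total degree at most $m$ on at least a fraction $\vartheta$ of $\mathbb F_q^m$.

*Step 1: Bounds at a point.* Take a line view with $\gamma(0)=v$, and let $\psi$ be the indicator of $\{0\}\times X$, where $X\subseteq\mathbb F_q$. Then $I_\tau=[0,1]$, so $|\sum_{a\in X}\xi(v,a)|\le B$. Hence

$$|\xi(v,a)|\le B,\qquad\sum_a|\xi(v,a)|\le2B.\tag{20}$$

Put $h(v)=\xi(v,g(v))$. With $v$ uniform on $V$, we have $\langle\xi,u\rangle=\mathbb E\,h(v)$, which proves the first claim. Moreover,

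$$\|\xi-\langle\xi,u\rangle u\|^2=\operatorname{Var}h+\mathbb E\sum_{a\ne g(v)}\xi(v,a)^2.\tag{21}$$

*Step 2: The function $h$ is nearly constant.* Fix a line view, and order the parameters $t$ by the value of $h(\gamma(t))$. Let $\sigma(t)$ be $+1$ on the top $(q-1)/2$ parameters, $-1$ on the bottom $(q-1)/2$, and $0$ on the remaining one. Take

$$\psi(t,a)=\sigma(t)\,\mathbf 1[a=g(\gamma(t))].$$

The sum $\sum_t\psi(t,p(t))$ is zero for $p=g\circ\gamma$. Every other $p\in\mathcal G$ agrees with $g\circ\gamma$ at no more than $m$ parameters. Thus $|I_\tau|\le2m$. If $h_\gamma$ denotes the median of the values $h(\gamma(t))$, then

$$\sum_t|h(\gamma(t))-h_\gamma|=\tau(\xi)\le2Bm.$$

The average of $|h(\gamma(t))-h(\gamma(t'))|$ over $t\ne t'$ is therefore at most $4Bm/q$. For a uniformly random line view, $\gamma(t)$ and $\gamma(t')$ are independent and uniform on $V$. Since $|h|\le B$, we conclude that

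$$\operatorname{Var}h=\tfrac12\mathbb E\big(h(v)-h(v')\big)^2\le4B^2/M.\tag{22}$$

*Step 3: Large entries off the graph of $g$ are rare.* Fix $\alpha\in(0,1)$, and let

$$A=\{v:|\xi(v,a)|\ge\alpha\text{ for some }a\ne g(v)\}.$$

We claim that $|A|<\alpha|V|$ when $M$ is large in terms of $\alpha$ and $B$. Suppose otherwise. For $v\in A$, let $F(v)$ be such a value $a$. For $v\notin A$, put $F(v)=v_1^{m+1}$.

Given a view and a subset $A'\subseteq A$, take

$$\psi(t,a)=\operatorname{sign}\big(\xi(\gamma(t),a)\big)\,\mathbf 1[\gamma(t)\in A',\ a=F(\gamma(t))].$$

Let $k$ be the maximum, over $p\in\mathcal G$, of the number of $t$ with $\gamma(t)\in A'$ and $p(t)=F(\gamma(t))$. Then $|I_\tau|\le2k+1$, so

$$\alpha\cdot\#\{t:\gamma(t)\in A'\}\le B(2k+1).\tag{23}$$

First, take $A'=A$ and average (23) over all lines. For large $M$, the average of $k/q$ is at least $\alpha^2/(4B)$. The line-point test then gives a polynomial $Q$ of degree at most $m$ that agrees with $F$ on at least a fraction $\alpha^2/(8B)$ of $V$.

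The non-zero polynomial $Q-v_1^{m+1}$ vanishes on at most a fraction $(m+1)/q$ of $V$. For large $M$, the set

$$A'=\{v\in A:Q(v)=F(v)\}$$

therefore has density at least $\alpha^2/(16B)$. Since $F$ differs from $g$ throughout $A$, we have $Q\ne g$. Hence $Q$ fails some check.

Consider the views of that check, with $w$ uniform on $V$. For each $t\notin\{0,1,2\}$, the point $\gamma(t)$ is uniform, because the coefficient of $w$ is $t(t-1)(t-2)/6\ne0$. Some such view therefore has at least $(q-3)\alpha^2/(16B)$ parameters $t$ with $\gamma(t)\in A'$.

In this view, $Q\circ\gamma$ has degree at most $3m$ and does not belong to $\mathcal G$. It thus agrees with each member of $\mathcal G$ at no more than $3m$ parameters. As $F=Q$ on $A'$, we get $k\le3m$. Now (23) gives

$$\frac{\alpha^3(q-3)}{16B}\le B(6m+1),$$

which is false for large $M$. This proves the claim.

*Step 4: Combining the estimates.* By (20) and Step 3,

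$$\mathbb E\sum_{a\ne g(v)}\xi(v,a)^2\le2B\,\mathbb E\max_{a\ne g(v)}|\xi(v,a)|\le2B(\alpha+\alpha B)\le4B^2\alpha.$$

Together with (22), this bounds (21) by $4B^2(\alpha+1/M)$. Choosing $\alpha$ small and then $M$ large makes this at most $\beta$. ∎
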